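# Lifting Modulo Theories: A Short Proof for Narrowing in Languages with Binders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nominal $\mathcal E$-Lifting Theorem of Fernández, Nantes-Sobrinho and Santaguida relates narrowing from a term to rewriting from its instances under normalised substitutions, for rewrite systems that are convergent and coherent modulo $\mathcal E$. We give a short, self-contained proof. Under the same hypotheses, we show that the normal form of such an instance is still reached when narrowing uses only non-variable positions and arbitrarily chosen complete sets of unifiers, although the individual steps need not be reproduced. The argument makes one minimal choice. It needs no coherence theorem and no condition on the variables that unifiers introduce. It also yields a sound unification method that is complete up to freshness constraints on new atoms.

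*Keywords:* Nominal Techniques, Narrowing, Rewriting Modulo Theories

## 1. Introduction

This paper concerns equations between expressions with binders, where some laws are used as rewrite rules and others cannot be oriented. Quantifiers provide both kinds:
$$a\#X\vdash \forall[a]X\to X,\qquad \vdash \forall[a]\forall[b]Y\approx\forall[b]\forall[a]Y .$$
Here $[a]$ binds the atom $a$, and $a\#X$ forbids free occurrences of $a$ in instances of $X$. Given rules $\mathcal R$ and identities $\mathcal E$, *narrowing* instantiates a term by $\mathcal E$-unification so that a rule applies, and then rewrites it.

Fernández, Nantes-Sobrinho and Santaguida justify this method by their $\mathcal E$-Lifting Theorem [1, Theorem 2], whose precise content is [1, Lemmas 2 and 3]. Assume convergence and coherence modulo $\mathcal E$. Then narrowing derivations instantiate to rewriting derivations. Conversely, rewriting from $s_0\sigma$ lifts to narrowing from $s_0$, provided $\sigma$ is normalised and satisfies the freshness constraints on $s_0$.

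Their proof of the converse follows the rewriting derivation by induction. It carries a residual substitution, which must remain normalised, together with a set of variables bounding its domain. A separate coherence theorem [1, Theorem 1] then reconciles the normal forms. Our proof (Theorem 1) uses neither these invariants nor that theorem.

### 1.1. The Argument At a Glance

We separate two statements.

*Reproducing every step.* Narrowing as defined in [1] may use any unifier. The step-by-step statement of [1] then needs no induction, because the matchers of the given derivation already serve as narrowing substitutions (Lemma 4).

*Reaching the normal form with prescribed unifiers.* A procedure only explores the unifiers supplied to it, and then the steps cannot always be reproduced (§4.2). So we ignore the given derivation. Among all nodes of the search tree that have $\sigma$ as an instance, we choose one whose instantiated term is minimal (Lemma 5). A redex in that term cannot lie inside the residual substitution, since terminating rewriting never introduces a variable. A redex anywhere else gives a child with a smaller term. Hence the term is normal.

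### 1.2. Organisation of the paper

Notation is fixed in §2. Two facts on rewriting are proved in §3, and the Lifting Theorem in §4. The application to unification in §5 is not needed for that theorem. Earlier work is discussed in §6, and §7 concludes.

## 2. Preliminaries

### 2.1. Nominal Syntax

Terms are given by
$$t::=a\mid\pi\cdot X\mid[a]t\mid f(t_1,\dots,t_n),$$
where atoms $a$ and variables $X$ come from disjoint countably infinite sets and $\pi$ is a finite permutation of atoms. Permutations act on all atoms, bound or not, and accumulate on variables. Substitutions have finite domain, may capture atoms, compose from left to right and satisfy $(\pi\cdot t)\theta\equiv\pi\cdot(t\theta)$.

We write $V(-)$ and $A(-)$ for the variables and atoms occurring in an object. A *position* of $s$ is a decomposition $s\equiv C[s']$. It is *non-variable* if $s'$ is not of the form $\pi\cdot X$. The expression $C[r]\theta$ means $(C[r])\theta$.

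### 2.2. Nominal Constraints and Judgements

A *context* $\Delta$ is a finite set of constraints $a\#X$.

The judgement $\Delta\vdash a\#t$ means that, outside the abstractions $[a]$ of $t$, the atom $a$ is not a subterm and every subterm $\pi\cdot X$ has $\pi^{-1}(a)\#X\in\Delta$.

The judgement $\Delta\vdash s\approx_\alpha t$ is defined structurally, with two further clauses:

- $\pi\cdot X\approx_\alpha\pi'\cdot X$ if $a\#X\in\Delta$ whenever $\pi(a)\ne\pi'(a)$;
- $[a]s\approx_\alpha[b]t$ if $s\approx_\alpha(a\ b)\cdot t$ and $a\#t$.

We use the following standard facts [7, 8, 9].

- $\approx_\alpha$ is an equivalence and a congruence.
- Both judgements are preserved by applying a permutation to the right of $\vdash$.
- For either kind of judgement, $\Gamma\vdash J$ and $\Delta\vdash\Gamma\theta$ imply $\Delta\vdash J\theta$.
- If $\Delta\vdash a\#t,\ b\#t$, then $\Delta\vdash(a\ b)\cdot t\approx_\alpha t$.

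### 2.3. Equality Modulo an Equational Theory $\mathcal E$

Let $\mathcal E$ be a set of identities $\nabla\vdash l\approx r$ that is symmetric and *equivariant* (closed under renaming atoms). In a context $\Delta$, the relation $\approx_{\mathcal E}$ is the least equivalence that contains $\approx_\alpha$ and relates $s$ to $t$ whenever
$$\Delta,\Phi\vdash\nabla\eta,\quad s\approx_\alpha C[l\eta],\quad C[r\eta]\approx_\alpha t\tag{Ax}$$
for an identity of $\mathcal E$ and a context $\Phi$ whose atoms do not occur in $\Delta,s,t$. By equivariance, the atoms of $\Phi$ may be renamed to any others with this property.

### 2.4. Nominal $\mathcal E$-unification

A *solution* of $(\nabla\vdash l)\approx^?_{\mathcal E}(\Gamma\vdash s)$ is a pair $(\Delta,\rho)$ with $\Delta\vdash\nabla\rho,\ \Gamma\rho,\ l\rho\approx_{\mathcal E}s\rho$.

Write $\theta\approx^W_{\mathcal E}\rho$ if $X\theta\approx_{\mathcal E}X\rho$ for all $X\in W$. Write $(\Psi,\theta)\le^W_{\mathcal E}(\Delta,\rho)$ if some $\delta$ satisfies $\Delta\vdash\Psi\delta,\ \theta\delta\approx^W_{\mathcal E}\rho$. A set of solutions is *complete on $W$* if every solution lies above one of its members for $\le^W_{\mathcal E}$. The complete sets of [1] are complete on every $W$.

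## 3. Nominal Rewriting Modulo Theories

Let $\mathcal R$ be an equivariant set of rules $\nabla\vdash l\to r$ with $V(\nabla,r)\subseteq V(l)$. As usual, the variables of a rule may be renamed. We write $\Delta\vdash s\to t$ (the relation $\to_{\mathcal R,\mathcal E}$ of [1]) if, for some rule and some *matcher* $\eta$,
$$s\equiv C[s'],\qquad \Delta\vdash\nabla\eta,\quad s'\approx_{\mathcal E}l\eta,\quad C[r\eta]\approx_\alpha t .$$
A term is *normal* in $\Delta$ if it admits no such step.

The relation $\to_{\mathcal R/\mathcal E}$ is $\approx_{\mathcal E}\circ\to\circ\approx_{\mathcal E}$, which we view as a relation on $\approx_{\mathcal E}$-classes. The system $\mathcal R$ is *$\mathcal E$-terminating* if this relation terminates in every context, and *$\mathcal E$-convergent* if it is also confluent in every context.

The relation $\to$ is *$\mathcal E$-coherent* if, in every context, $u\approx_{\mathcal E}v$ and $u\to u'$ imply $u'\to^*u''$ and $v\to^+v''$ for some $u''\approx_{\mathcal E}v''$. We use only the following immediate consequence.

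> **(N)** A term that is $\mathcal E$-equal to a normal term is normal.

By (N), the class of a normal term is $\to_{\mathcal R/\mathcal E}$-irreducible. Confluence therefore gives:

> **(U)** Normal terms whose classes are $\to_{\mathcal R/\mathcal E}$-convertible are $\mathcal E$-equal.

**Lemma 1.** *Let $\bowtie$ be $\approx_{\mathcal E}$ or $\to$, and let $\Gamma\vdash s\bowtie t$. Then $\Gamma\vdash C[\pi\cdot s]\bowtie C[\pi\cdot t]$ for all $C,\pi$, and $\Delta\vdash s\theta\bowtie t\theta$ whenever $\Delta\vdash\Gamma\theta$.*

*Proof.* Apply $C$, $\pi$ or $\theta$ to the defining premises, first for $\approx_{\mathcal E}$ and then for $\to$. In (Ax), begin by renaming the atoms of $\Phi$ away from $C,\pi,\Delta,\theta$.

For $\pi$, use the identity or rule renamed by $\pi$, with matcher $X\mapsto\pi\cdot(X\eta)$. For $\theta$, use the matcher $\eta\theta$. In (Ax), also replace $\Phi$ by $\Phi'=\{a\#Y: a\#X\in\Phi,\ Y\in V(X\theta)\}$, so that $\Delta,\Phi'\vdash\Gamma\theta,\Phi\theta$. ∎

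Three consequences will be used without comment.

- If $\theta\approx_{\mathcal E}^{V(t)}\rho$, then $t\theta\approx_{\mathcal E}t\rho$.
- If $t\rho$ is normal, so is $Y\rho$ for each $Y\in V(t)$.
- If $Y\rho$ is normal for each $Y\in V(t)$, then every step from $t\rho$ takes place at a non-variable position of $t$.

**Lemma 2.** *If $\mathcal R$ is $\mathcal E$-terminating and $\Gamma\vdash u\to v$, then $V(v)\subseteq V(u)$.*

*Proof.* Suppose $Y\in V(v)\setminus V(u)$. Take an atom $c\notin A(\Gamma)$, and obtain $w$ from $u$ by substituting $c$ for every variable. Choose $\pi$ so that $\pi\cdot w$ contains no atom of $\Gamma$. Let $\gamma$ send $Y$ to $\pi\cdot w$, and the other variables of $\Gamma,u,v$ to $c$.

Then $\emptyset\vdash\Gamma\gamma$, so Lemma 1 gives $\emptyset\vdash w\to v\gamma\equiv C[\pi'\cdot w]$ for some $C,\pi'$. By Lemma 1 this step can be repeated for ever, a contradiction. ∎

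## 4. Nominal Narrowing Modulo Theories

**Definition 1 (Narrowing [1]).** We write $(\Gamma\vdash s)\rightsquigarrow^\theta(\Gamma'\vdash t)$ if, for some rule $\nabla\vdash l\to r$,
$$s\equiv C[s'],\qquad \Gamma'\vdash\nabla\theta,\quad\Gamma\theta,\quad s'\theta\approx_{\mathcal E}l\theta,\quad C[r]\theta\approx_\alpha t .$$

Fix $\Delta_0\vdash s_0$ and a finite set $V\supseteq V(\Delta_0,s_0)$. A substitution $\sigma$ is *normalised* in $\Delta$ if $X\sigma$ is normal in $\Delta$ for every $X\in V$.

**Definition 2 (Narrowing tree).** A *narrowing tree* has root $(\Delta_0\vdash s_0,\mathrm{Id})$. At a node $(\Gamma\vdash s,\theta)$, put
$$W=V(\Gamma,s)\cup\bigcup_{X\in V}V(X\theta).$$
Consider each non-variable position $s\equiv C[s']$ and each rule $\nabla\vdash l\to r$, with its variables renamed away from $W$. Choose any set of solutions of $(\nabla\vdash l)\approx^?_{\mathcal E}(\Gamma\vdash s')$ that is complete on $W\cup V(l)$. Each member $(\Gamma',\theta')$ gives a child $(\Gamma'\vdash C[r]\theta',\ \theta\theta')$.

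Thus edges are narrowing steps, and each node records the composite substitution along its branch.

### 4.1. Nominal Lifting Theorem modulo $\mathcal E$

For a narrowing derivation
$$(\Delta_0\vdash s_0)\rightsquigarrow^{\theta_0}\cdots\rightsquigarrow^{\theta_{n-1}}(\Delta_n\vdash s_n)\tag{D}$$
and a substitution $\rho$, write $\rho_i=\theta_i\cdots\theta_{n-1}\rho$ for $0\le i\le n$. In particular, $\rho_n=\rho$.

**Lemma 3 (Narrowing to rewriting).** *Given (D) and $\Delta\vdash\Delta_n\rho$, we have $\Delta\vdash\Delta_i\rho_i$ for all $i$, and $\Delta\vdash s_0\rho_0\to\cdots\to s_n\rho_n$.*

*Proof.* The premises of step $i$ give $\Delta_{i+1}\vdash\Delta_i\theta_i$ and $\Delta_{i+1}\vdash s_i\theta_i\to s_{i+1}$. Instantiate both by $\rho_{i+1}$, for $i=n-1,\dots,0$ in turn, using Lemma 1. ∎

**Lemma 4 (Rewriting to narrowing).** *Let $\sigma$ be normalised in $\Delta$, let $\Delta\vdash\Delta_0\sigma$, and let $\Delta\vdash s_0\sigma\equiv t_0\to\cdots\to t_n$. There are a derivation (D) and a substitution $\rho$ such that, for all $i$,*
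$$\Delta\vdash\Delta_i\rho_i,\qquad s_i\rho_i\equiv t_i,\qquad \rho_0|_V=\sigma|_V .$$

*Proof.* If $n=0$, take $\rho=\sigma$. Otherwise, give the $n$ rules pairwise disjoint sets of variables, avoiding $V$ and the variables of $\Delta,\sigma,t_0,\dots,t_n$. Let $\eta_i$ be the matcher of $t_i\to t_{i+1}$, restricted to the variables of its rule. Put
$$\theta_0=\sigma|_V\cup\eta_0,\quad \theta_i=\eta_i\ \ (0<i<n),\quad (\Delta_i,s_i)=(\Delta,t_i)\ \ (0<i\le n),\quad \rho=\mathrm{Id}.$$
The first step takes place at a position of $s_0$, because $\sigma$ is normalised. No $\eta_i$ affects $\Delta$, any $t_j$, or any $X\sigma$ with $X\in V$. So the premises of each narrowing step are those of the rewriting step, together with $\Delta\vdash\Delta_0\sigma$ or $\Delta\vdash\Delta$. The three conclusions hold for the same reason. ∎

**Lemma 5 (Reaching a normal form).** *Let $\mathcal R$ be $\mathcal E$-terminating and assume (N). Let $\sigma$ be normalised in $\Delta$, with $\Delta\vdash\Delta_0\sigma$. Every narrowing tree has a node $(\Gamma\vdash s,\theta)$ for which some $\rho$ satisfies*
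$$\Delta\vdash\Gamma\rho,\qquad\Delta\vdash\theta\rho\approx^V_{\mathcal E}\sigma\tag{$*$}$$
*and makes $s\rho$ normal in $\Delta$.*

*Proof.* The root satisfies $(*)$ with $\rho=\sigma$. By termination, among all nodes and substitutions satisfying $(*)$ we can choose a pair for which the class of $s\rho$ is minimal for $\to^+_{\mathcal R/\mathcal E}$. Suppose that $\Delta\vdash s\rho\to t$.

*The step is not inside $\rho$.* Lemma 3, with the identity substitution, gives $\Gamma\vdash s_0\theta\to^*s$. By Lemma 2, each $Y\in V(s)$ therefore occurs in $X\theta$ for some $X\in V$. The term $X\theta\rho\approx_{\mathcal E}X\sigma$ is normal by (N), so $Y\rho$ is normal. Hence the step takes place at a non-variable position $s\equiv C[s']$.

*The step gives a child.* Let $\nabla\vdash l\to r$ be its rule, with the variables used by the tree. Redefine $\rho$ on $V(l)$ to be the matcher. This changes neither $(*)$ nor $s\rho$, since $V(l)\cap W=\emptyset$. Now
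$$\Delta\vdash\nabla\rho,\quad\Gamma\rho,\quad s'\rho\approx_{\mathcal E}l\rho,\quad C[r]\rho\approx_\alpha t .$$
By completeness, the chosen set of solutions contains a pair $(\Gamma',\theta')$ such that, for some $\rho'$,
$$\Delta\vdash\Gamma'\rho',\qquad\Delta\vdash\theta'\rho'\approx_{\mathcal E}^{W\cup V(l)}\rho .$$
So the child $(\Gamma'\vdash C[r]\theta',\theta\theta')$ satisfies $(*)$ with $\rho'$, and $\Delta\vdash C[r]\theta'\rho'\approx_{\mathcal E}t$. This contradicts minimality. ∎

**Theorem 1 ($\mathcal E$-Lifting).** *Let $\mathcal R$ be $\mathcal E$-convergent and $\to$ be $\mathcal E$-coherent.*

1. *Every narrowing derivation (D) with $\Delta\vdash\Delta_n\rho$ gives a rewriting derivation $\Delta\vdash s_0\rho_0\to\cdots\to s_n\rho_n$, with $\Delta\vdash\Delta_i\rho_i$ for all $i$.*

*Conversely, let $\Delta\vdash s_0\sigma\equiv t_0\to\cdots\to t_n$, where $\sigma$ is normalised in $\Delta$ and $\Delta\vdash\Delta_0\sigma$.*

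2. *There are a derivation (D) and a substitution $\rho$ with $\Delta\vdash\Delta_i\rho_i,\ s_i\rho_i\approx_{\mathcal E}t_i$ for all $i$, and $\Delta\vdash\rho_0\approx_{\mathcal E}^V\sigma$.*
3. *If $t_n$ is normal in $\Delta$, then every narrowing tree has a node $(\Gamma\vdash s,\theta)$ such that $\Delta\vdash\Gamma\rho,\ s\rho\approx_{\mathcal E}t_n,\ \theta\rho\approx^V_{\mathcal E}\sigma$ for some $\rho$.*

*Proof.* Parts 1 and 2 follow from Lemmas 3 and 4. For part 3, take the node and $\rho$ from Lemma 5. Lemma 3 gives $\Delta\vdash t_0\approx_{\mathcal E}s_0\theta\rho\to^*s\rho$. Hence $\Delta\vdash s\rho\approx_{\mathcal E}t_n$ by (U). ∎

**Remark 1.** Parts 1 and 2 give [1, Lemmas 2 and 3], and hence [1, Theorem 2]. The second of those lemmas also asks that $\mathrm{dom}(\rho_i)\subseteq V_i$ for $i\geq1$, where the sets $V_i\supseteq V(s_i)$ are not otherwise specified in its statement. One may take $V_i=V(s_i)\cup\mathrm{dom}(\rho_i)$. The hypothesis in [1] that an $\mathcal E$-unification algorithm exists has not been used.

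### 4.2. Example: Prescribed Unifiers Need Not Reproduce the Steps

The freedom to choose unifiers in part 2 cannot be removed. Take unary symbols $f,g,h$, constants $0,1$, the identity $g(0)\approx h(1)$, and the rules
$$f(X)\to X,\qquad 1\to0,\qquad g(0)\to0,\qquad h(0)\to0 .$$
Give $g$ weight two, give $f,h,1$ weight one, and give everything else weight zero. The identity preserves total weight and the rules decrease it, so the system is $\mathcal E$-terminating.

Obtain $\hat t$ from $t$ by deleting every $f$ and then replacing the largest subterm built only from $g,h,0,1$, if there is one, by $0$. Then $t\to^*\hat t$, and up to $\approx_\alpha$ the term $\hat t$ is invariant under $\to$ and $\approx_{\mathcal E}$. This gives confluence. It also gives coherence, since $t$ is reducible exactly when it is heavier than $\hat t$.

For $s_0=f(g(Z))$ and $\sigma=[Z\mapsto0]$, matching $X$ with $h(1)$ gives
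$$f(g(0))\to h(1)\to h(0)\to0 .$$
The tree built from the evident most general unifiers has only the branches
$$f(g(Z))\rightsquigarrow g(Z)\rightsquigarrow0,\qquad f(g(Z))\rightsquigarrow f(0)\rightsquigarrow0 .$$
Both reach the normal form, but neither has three steps.

## 5. Narrowing for $\mathcal R\cup\mathcal E$-Unification

Let $\mathcal T$ consist of $\mathcal E$ and the rules of $\mathcal R$, read as identities in both directions. Given a $\mathcal T$-unification problem between $u$ and $v$, let $\Delta_0$ be the union of its two contexts and put $s_0=(u,v)$. Sections 3 and 4 apply unchanged to pairs, with positions taken inside the components and equality taken componentwise.

Fix a narrowing tree. At each node $(\Gamma\vdash(u',v'),\theta)$, choose a set of solutions of $(\Gamma\vdash u')\approx^?_{\mathcal E}(\Gamma\vdash v')$ that is complete on $W$. Let $\mathcal S$ collect the pairs $(\Psi,\theta\mu)$, where $(\Psi,\mu)$ ranges over these sets.

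A rule $R=(\nabla\vdash l\to r)$ is *closed* [9] if, for a copy $R'=(\nabla'\vdash l'\to r')$ with new atoms and variables, some $\kappa$ satisfies
$$\nabla,\ A(R')\#V(l)\ \vdash\ \nabla'\kappa,\quad l'\kappa\approx_\alpha l,\quad r'\kappa\approx_\alpha r .\tag{K}$$
The choice of copy does not matter.

**Theorem 2.** *Let $\mathcal R$ be $\mathcal E$-convergent and $\to$ be $\mathcal E$-coherent. Every member of $\mathcal S$ is a $\mathcal T$-solution. For every $\mathcal T$-solution $(\Delta,\tau)$, some member of $\mathcal S$ is $\le^V_{\mathcal T}(\Delta\cup\Phi,\tau)$, for a context $\Phi$ whose atoms occur neither in the problem nor in $\Delta,\tau$.*

*If the rules are closed, this remains true when each node uses only those rules whose atoms do not occur on the branch leading to it.*

*Proof.* For soundness, Lemma 3 gives $\Psi\vdash\Delta_0\theta\mu$ and $\Psi\vdash(u,v)\theta\mu\to^*(u',v')\mu$, while $\Psi\vdash u'\mu\approx_{\mathcal E}v'\mu$.

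For completeness, choose an infinite and co-infinite set $F$ of atoms absent from the problem and from $\Delta,\tau$. Let $\Delta^+$ extend $\Delta$ by $a\#X$ for all $a\in F$ and all $X$. A step, equality or freshness constraint holds in $\Delta^+$ if it holds in a finite subset.

Lemma 1, (N) and confluence pass to $\Delta^+$. So does termination: substituting one atom outside $F\cup A(\Delta)$ for all variables turns a reduction sequence in $\Delta^+$ into one in the empty context. Hence (U) and Lemmas 3 and 5 hold in $\Delta^+$, where we now work.

In a proof of $\Delta\vdash u\tau\approx_{\mathcal T}v\tau$, rename the auxiliary atoms of each use of (Ax) into $F$. This shows that $u\tau$ and $v\tau$ are convertible.

Next we normalise $\tau$. For $X\in V$, let $w$ be a normal form of $X\tau$. Let $\pi$ swap the atoms $a$ such that $a\#X\in\Delta_0$ with distinct atoms of $F\setminus A(w)$, and put $X\sigma=\pi\cdot w$. All the swapped atoms are fresh for $X\tau$, so
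$$X\tau\approx_\alpha\pi\cdot X\tau\to^*X\sigma .$$
Each such $a$ is fresh for $X\sigma$, because its partner is fresh for $w$. Thus $\sigma$ is normalised, $\Delta^+\vdash\Delta_0\sigma$, and $u\sigma,v\sigma$ are convertible.

Take the node and $\rho$ from Lemma 5. By Lemma 3 and (U), $u'\rho\approx_{\mathcal E}v'\rho$. So some chosen $(\Psi,\mu)$ and some $\delta$ satisfy $\Delta^+\vdash\Psi\delta,\ \mu\delta\approx_{\mathcal E}^W\rho$. For $X\in V$ we obtain
$$X\theta\mu\delta\approx_{\mathcal E}X\theta\rho\approx_{\mathcal E}X\sigma\approx_{\mathcal T}X\tau .$$
These judgements use only a finite part $\Delta\cup\Phi$ of $\Delta^+$.

Finally, suppose that the step in the proof of Lemma 5 uses a closed rule $R$ with matcher $\eta$. Choose the atoms of $R'$ in $F$, avoiding $R$, $\eta$ and the branch. Instantiating (K) by $\eta$ shows that $R'$ performs the same step in $\Delta^+$, with matcher $\kappa\eta$. ∎

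**Remark 2.** Theorem 2 differs from [1, Theorem 4] in two respects. First, it allows the extra context $\Phi$, as in [9, Theorem 4.4].

Second, it records the constraints that a step needs on new atoms, whereas closed narrowing in [1] assumes them and then discards them. Read literally, that definition lets the rule $a\#X\vdash\forall[a]X\to X$ take $\emptyset\vdash(\forall Z,Y)$ to $\emptyset\vdash(Y,Y)$ with $Z\mapsto[a']Y$. Without the constraint $a'\#Y$ this is not a solution. Its instance $\forall[a']a'\approx a'$ changes the set of free atoms, which the rule preserves.

## 6. Related Work

Lifting originates with Hullot [4], and Middeldorp and Hamoen [6] give a detailed first-order proof. Jouannaud, Kirchner and Kirchner [5] treat narrowing modulo a theory under coherence. The nominal case without $\mathcal E$ is due to Ayala-Rincón, Fernández and Nantes-Sobrinho [2]. The theorem reproved here comes from [3] and [1], which are the closest earlier works.

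The ingredients of our proof are classical. Merging a matcher with the current substitution, and factoring the result through a unifier, is Hullot's construction. The minimal choice is a form of well-founded induction on $\to_{\mathcal R/\mathcal E}$, a standard tool in rewriting modulo theories [10]. Lemma 2 adapts to freshness constraints the folklore argument that extra variables destroy termination. The treatment of new atoms and closed rules in §5 follows ideas of Fernández and Gabbay [9, Theorem 4.4 and Proposition 5.15].

The saving lies in how these are combined. The usual proof shows after each step that the residual substitution is normalised, by examining which variables the unifier introduces. Here this follows at any node from the easy direction of lifting and Lemma 2. Unifiers need not be idempotent or avoid any variables, and $\mathcal E$ need not be assumed regular. Coherence enters only through (N), and Theorem 1 uses confluence only in its last line.

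## 7. Conclusion and Future work

For systems that are convergent and coherent modulo $\mathcal E$, step-by-step lifting follows by reusing matchers. Lifting of normal forms into an arbitrary narrowing tree follows from one minimal choice. That choice only requires some child with a smaller instantiated term, so it may also be useful for pruned searches, such as a nominal form of variant narrowing [11].
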